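# A Size-Independent Convergence Rate for Privacy-Preserving Push-Sum on Bounded-Degree Digraphs with Random One-Way Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Xie, Yang, Lü and Li proved that their privacy-preserving push-sum algorithm converges at the rate $\rho=(1-\eta^{N-1})^{1/(N-1)}$ on a strongly connected digraph with $N$ agents, where $\eta$ is a lower bound on the time-varying mixing weights. On networks of bounded degree, the classical refinements still leave a gap $1-\rho$ that is polynomially small in $N$. We prove a new bound for the same algorithm and the same weights, in which the gap can be independent of $N$. It applies to digraphs of minimum out-degree at least two and is expressed through a local sparsity condition.

In particular, take any digraph of bounded degree and add $d\ge2$ one-way links per agent by random permutations, or take a uniformly random $d$-regular digraph. For fixed $\eta$ and fixed degrees, with probability tending to one, all weight sequences simultaneously satisfy $1-\rho\ge\exp(-O(\eta^{-1}\ln^2(1/\eta)))$. Relative error $\epsilon$ is then reached $O(\ln N+\ln(1/\epsilon))$ iterations after the masking stage. For small $\eta$, the exponent is optimal on these networks up to logarithmic factors, and bidirectional networks of bounded degree admit no size-independent rate.

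**Keywords:** average consensus, privacy preservation, push-sum, convergence rate, random digraphs

## 1. Introduction

Average consensus asks a group of agents to compute the mean of their initial values by exchanging messages with their neighbors. On directed networks the standard method is push-sum [2]. Its first messages expose the initial values, so private variants begin with a few iterations in which arbitrary real weights mask the states. Afterwards, each agent may choose new weights at every iteration, provided that they sum to one and stay above a number $\eta$.

The agents make these choices separately and privately, so a convergence guarantee should cover all of them. Cheng et al. [1, Theorem 1] give such a guarantee: the consensus error is at most $c\rho^k$, where

$$\rho=(1-\eta^{N-1})^{1/(N-1)}. \tag{1}$$

The number of iterations certified by (1) is exponential in $N$. Yet the simulations in [1], which use random weights, show convergence on a network of 1000 agents. We show that on typical sparse digraphs the rate does not deteriorate with $N$ at all, even if the weights are chosen by an adversary who knows the network.

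### 1.1. Related Works

Masking by random weights was developed in [3, 4]. The algorithm of [1] adds a shared parameter that protects against eavesdroppers, and its analysis uses the matrix-product estimates of [5]. Finite-time private methods also exist [11, 12], but they replace the iteration or require constant weights.

For arbitrary time-varying weights, the scrambling argument of Hajnal [6] replaces the exponent $N-1$ in (1) by the number of steps in which any two agents can reach a common agent. The estimates of [7] involve the diameter and the smallest normalized push-sum weight. On networks of bounded degree, both approaches give a gap that is at best polynomially small in $N$. Sharper rates are known for a fixed matrix [10] and for stationary or Markovian random weights [8, 9]. They are expressed through the particular matrix or process, and they are not uniform over the weights.

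Random digraphs are known to mix rapidly under equal weights [13, 14]. A random permutation or matching is also known to accelerate a given Markov chain [15, 16]. In these results the weights cannot be tailored to the random edges. Walks steered by an adversary were studied in [17]. The closest work we know is that of Olesker-Taylor, Sauerwald and Sylvester [18] on reversible chains. They show that an undirected expander keeps a constant spectral gap when adjacent edge weights are sufficiently close, and that a large constant ratio can make the gap polynomially small. We find that random one-way links remove this threshold.

### 1.2. Main Contributions

i) We prove a deterministic rate bound for the algorithm of [1] (Theorem 1). Its first part is the classical scrambling bound, which improves (1) on every strongly connected digraph. Its second part is new and needs minimum out-degree at least two. It shows that, if the network has a locally sparse set of links, the exponent is the time that two *large sets* of agents need to meet.

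ii) We deduce a rate independent of $N$, for fixed $\eta$ and bounded degrees (Theorem 2). It holds with high probability for random $d$-regular digraphs, and for every bounded-degree digraph after $d$ random permutations are added, where $d\ge2$. To our knowledge, no earlier bound on bounded-degree networks is both independent of $N$ and uniform over the weights for arbitrarily small fixed $\eta$.

iii) We prove two lower bounds for small $\eta$ (Theorem 3). On the random networks above, the worst-case gap is $\exp(-\eta^{-1+o(1)})$ when $N\to\infty$ and then $\eta\to0$. On bidirectional networks of bounded degree it is polynomially small in $N$, in line with [18].

*Notations:* $\mathbf 1$ is the all-one vector and $\mathbf 1_i$ is the $i$-th unit vector. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_p$ for the $\ell_p$-norm and the matrix norm it induces. Inequalities between vectors or matrices are entrywise, and $\mathbf u_+$ is the positive part of $\mathbf u$. "With high probability" means with probability tending to one as $N\to\infty$.

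## 2. Preliminaries

### 2.1. Graph Theory

The network is a digraph $\mathcal G=(\mathcal V,\mathcal E)$ without loops, where $\mathcal V=\{1,\dots,N\}$. An edge $(i,j)$ carries messages from its tail $i$ to its head $j$. The in- and out-neighbors of $i$ form the sets $\mathcal N_i^{\rm in}$ and $\mathcal N_i^{\rm out}$. Let $D$ be the diameter, let $\Delta$ bound all in- and out-degrees, and put $\Lambda=\Delta+1$.

**Assumption 1.** $\mathcal G$ is strongly connected and $N>2$.

**Definition 1 (Meeting radius).** For $0<a\le N$, let $\mu(a)$ be the least integer $t\ge1$ with the following property. For any two nonempty sets of at least $a$ agents each, some agent is reachable from both sets in at most $t$ steps.

Each agent reaches at least $\min\{t+1,N\}$ agents within $t$ steps. Hence $\mu(a)\le\mu(1)\le\min\{D,\lfloor N/2\rfloor\}$.

**Definition 2 (Sparse links).** A set $\mathcal F\subseteq\mathcal E$ is a *link set of degree $d$* if every agent is the tail of at least $d$ of its members. Its members are *links*, and the other edges are *base edges*. For $W\subseteq\mathcal V$, let $\mathrm{lk}(W)$ be the number of links with both ends in $W$. Let $\mathrm{cp}(W)$ be the number of connected components of the undirected graph that the base edges induce on $W$. For $1\le n\le N$, we call $\mathcal F$ *$(n,L)$-sparse* if

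$$\mathrm{lk}(W)\le \mathrm{cp}(W)+|W|/L\qquad\text{whenever }|W|\le n. \tag{2}$$

Informally, once the base components of a small set are contracted, its links nearly form a forest.

### 2.2. Random Networks

Fix integers $\Delta\ge d\ge2$. We consider two models.

**Model I.** The base edges form an arbitrary digraph with in- and out-degrees at most $\Delta-d$. It may be unbalanced, disconnected or empty. The links are the pairs $(i,\pi_t(i))$, where $\pi_1,\dots,\pi_d$ are independent uniform permutations of $\mathcal V$. We condition on these $dN$ pairs being distinct and being neither loops nor base edges.

**Model II.** $\mathcal G$ is uniform among the digraphs whose in- and out-degrees all equal $d$. Every edge is a link.

### 2.3. Performance Metric

**Definition 3.** A column-stochastic matrix $\mathbf C$ is *admissible* if $C_{ji}\ge\eta$ for $j\in\mathcal N_i^{\rm out}\cup\{i\}$, and $C_{ji}=0$ otherwise.

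We always take $\eta>0$ small enough that admissible matrices exist. As in [1], accuracy is measured by $\|\mathbf z(k)-\bar x^0\mathbf 1\|$, where $\mathbf z(k)$ is the vector of estimates and $\bar x^0$ is the average of the initial values. The *worst-case rate* $\rho^*(\mathcal G,\eta)$ is the infimum of all $\rho$ for which this error is $O(\rho^k)$ in every run of the algorithm below.

## 3. Privacy-Preserving Push-Sum Algorithm

We study Algorithm 2 of [1] without modification.

> **Algorithm 1 (Cheng et al. [1]).** Start from $x_i(0)=z_i(0)=x_i^0$ and $y_i(0)=1$. At iteration $k=0,1,\dots$, the agents choose an admissible matrix $\mathbf C(k)$, agent $i$ choosing column $i$, and proceed as follows.
>
> 1. If $k\le K$, they use arbitrary real weights $C^1_{ji}(k)$ and a shared real parameter $\sigma(k)$ to set
> $$x_i(k+1)=x_i(k)+\sigma(k)\Big(\sum_{j\in\mathcal N_i^{\rm in}}C^1_{ij}(k)x_j(k)-\sum_{j\in\mathcal N_i^{\rm out}}C^1_{ji}(k)x_i(k)\Big).$$
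> 2. If $k\ge K+1$, they set $\mathbf x(k+1)=\mathbf C(k)\mathbf x(k)$.
> 3. They set $\mathbf y(k+1)=\mathbf C(k)\mathbf y(k)$ and $z_i(k+1)=x_i(k+1)/y_i(k+1)$.

A *run* is any choice of the initial values, the masking parameters and the admissible matrices. These choices may depend on the whole network and on the states.

## 4. Convergence Analysis

Put $\mathbf w(k)=\mathbf x(k)-\bar x^0\mathbf y(k)$. Every iteration preserves the sums of $\mathbf x$ and $\mathbf y$. Therefore

$$\mathbf 1^\top\mathbf w(k)=0,\qquad \|\mathbf w(k)\|_1\le2\|\mathbf x(k)\|_1,\qquad \mathbf w(k+1)=\mathbf C(k)\mathbf w(k)\ \text{ for }k\ge K+1. \tag{3}$$

A product of $D$ admissible matrices has all entries at least $\eta^D$, and the self-weights give $y_i(k)\ge\eta^k$. Thus $y_i(k)\ge\eta^D$ for every $k$, and

$$\|\mathbf z(k)-\bar x^0\mathbf 1\|\le\eta^{-D}\|\mathbf w(k)\|_1. \tag{4}$$

This bounds the error during the masking stage by $2\eta^{-D}\|\mathbf x(k)\|_1$. It remains to study the iterations $k\ge K+1$.

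### 4.1. A Bound for General Digraphs

For a link set of degree $d\ge2$, define

$$\theta=(d-1)\eta,\quad s=\frac{\theta}{10\ln\Lambda},\quad \kappa=\frac{s\theta}{2},\quad \ell=\Big\lceil\frac{20}{\theta}\ln\frac1\kappa\Big\rceil,\quad r=\lceil\kappa^{-3}\rceil,\quad \alpha=\kappa^{14/s}. \tag{5}$$

These numbers depend only on $d$, $\Delta$ and $\eta$.

**Theorem 1.** *Under Assumption 1, every run of Algorithm 1 satisfies*

$$\|\mathbf z(k)-\bar x^0\mathbf 1\|\le 2N\eta^{-D}\|\mathbf x(K+1)\|_1\,\rho^{\,k-K-1},\qquad k\ge K+1, \tag{6}$$

*for each of the following values of $\rho$.*

*i) On every such network, $\rho=(1-\eta^{\mu(1)})^{1/\mu(1)}$.*

*ii) If $\mathcal G$ has an $(n,40\ell)$-sparse link set of degree $d\ge2$, then*

$$\rho=1-\frac{\eta^{m}}{4(m+r)},\qquad\text{where } m=\mu(\alpha n).$$

*Proof.* See Appendix A. ∎

**Remark 1.** Part i) is the argument of [6]. It improves (1) because $\mu(1)\le\lfloor N/2\rfloor<N-1$. However, at most $\Lambda^{2t}$ agents can meet a given agent within $t$ steps, so $\mu(1)\ge\ln N/(2\ln\Lambda)$. The gap in part i) is therefore at most $N^{-\ln(1/\eta)/(2\ln\Lambda)}$. In part ii), the exponent $m$ stays bounded on expanding networks when $n$ is proportional to $N$.

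**Remark 2.** The idea behind part ii) is as follows. Badly chosen weights slow consensus by keeping the positive and negative parts of $\mathbf w$ in separate small regions. Some mass must leave along the links at each iteration, and (2) leaves too few routes to bring it back. Both parts are thus forced to spread over many agents, after which they soon meet and cancel.

### 4.2. A Size-Independent Rate

**Theorem 2.** *Fix $\Delta\ge d\ge2$ and $0<\eta\le1/(\Delta+1)$. In Models I and II, with high probability, $\mathcal G$ satisfies Assumption 1 and all runs of Algorithm 1 satisfy*

$$\|\mathbf z(k)-\bar x^0\mathbf 1\|\le N^{c_1\ln(1/\eta)}\|\mathbf x(K+1)\|_1\,\rho^{\,k-K-1},\qquad k\ge K+1,$$

*where*

$$\rho=1-\exp\Big(-\frac{c_1\ln^2(1/\eta)}{\eta}\Big).$$

*The constant $c_1$ depends only on $\Delta$. In Model I, the probability tends to one uniformly over the base digraphs.*

*Proof.* See Appendix B. ∎

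The network is drawn first, and the conclusion then holds for every weight sequence on it.

### 4.3. Limits of the Rate

**Theorem 3.** *The following bounds hold, and both are witnessed by time-invariant weights.*

*i) There are $c_2,\eta_0>0$, depending only on $\Delta$, such that for each fixed $\eta\le\eta_0$, with high probability in Models I and II,*

$$1-\rho^*(\mathcal G,\eta)\le\exp\Big(-\frac{c_2}{\eta\ln(1/\eta)}\Big).$$

*ii) Let $\mathcal G$ satisfy Assumption 1 and contain the reverse of each of its edges. If $D\ge5$ and $\eta\le1/(16\Delta)$, then*

$$1-\rho^*(\mathcal G,\eta)\le2^{3-D}\le8N^{-1/\log_2\Lambda}.$$

*Proof.* See Appendix C. ∎

**Remark 3.** Part i) shows that the gap in Theorem 2 cannot be made polynomial in $\eta$. Part ii), which parallels the negative result of [18], includes all bidirectional expanders of bounded degree. So expansion alone does not imply Theorem 2. If weights strictly above $\eta$ are required, as in [1], one can apply Theorem 3 with $2\eta$ in place of $\eta$.

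## 5. Privacy Analysis

Since the algorithm is unchanged, the privacy results [1, Theorems 2 and 3] apply under their own hypotheses. These are that a protected agent has a legitimate neighbor, and that the eavesdropper does not know $\sigma(0)$. Adding links to a network preserves both. Theorem 2 shows in addition that the delay caused by masking does not grow with the network.

**Corollary 1.** *Let the conclusion of Theorem 2 hold for $\mathcal G$. Suppose that $|\sigma(k)C^1_{ji}(k)|\le M$ on all edges for $k\le K$. Then, for $\epsilon\in(0,1)$, the error is at most $\epsilon\|\mathbf x(0)\|_1$ whenever*

$$k\ge c_3\big(\ln N+(K+1)\ln(2+M)+\ln(1/\epsilon)\big),$$

*where $c_3$ depends only on $\Delta$ and $\eta$.*

*Proof.* In a masking iteration, an edge with tail $i$ changes two coordinates by at most $M|x_i(k)|$ each. Hence $\|\mathbf x(K+1)\|_1\le(1+2\Delta M)^{K+1}\|\mathbf x(0)\|_1$. Substitute this in Theorem 2. ∎

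## 6. Conclusion

We bounded the convergence rate of privacy-preserving push-sum in terms of local sparsity and the meeting radius of large sets. With bounded degrees, fixed $\eta$ and at least two random permutations of links, the resulting rate is independent of the network size for all admissible weights. The constants are large and have not been optimized, so the result describes scaling in $N$ and is not a numerical estimate for small networks. We have not treated a single random link per agent, and a polylogarithmic factor in $1/\eta$ remains between the exponents in Theorems 2 and 3.

## Appendix A. Proof of Theorem 1

By (3) and (4), it suffices to show that every product $\boldsymbol\Phi$ of $t$ admissible matrices satisfies

$$\|\boldsymbol\Phi\mathbf w\|_1\le N\rho^t\|\mathbf w\|_1\qquad\text{whenever }\mathbf 1^\top\mathbf w=0. \tag{7}$$

Admissible matrices do not increase the $\ell_1$-norm. If agents $i$ and $j$ reach a common agent within $m$ steps, then columns $i$ and $j$ of a product of $m$ admissible matrices both have an entry at least $\eta^m$ in that agent's row. For $t\ge m$ this gives

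$$\|\boldsymbol\Phi(\mathbf 1_i-\mathbf 1_j)\|_1\le2(1-\eta^m). \tag{8}$$

A zero-sum vector $\mathbf w$ is a nonnegative combination of vectors $\mathbf 1_i-\mathbf 1_j$ whose coefficients sum to $\|\mathbf w\|_1/2$. So every $\mu(1)$ steps contract its norm by the factor $1-\eta^{\mu(1)}$. This factor is at least $1/2$, which gives (7) with $2$ in place of $N$ and proves part i).

For part ii), note that $\theta<1$ and $\Lambda\ge3$. Hence $s<1/10$ and $\kappa<\theta/20$.

### A.1. Decomposing the Links

The *base distance* is the distance in the undirected graph of base edges, and it may be infinite. Each link has a tail end and a head end. Ends of different links count as distinct even when they lie at the same agent.

A *chain* is a sequence of at least two links, with repetitions allowed, each traversed in one of its two directions. We require that the end at which one link is left differs from the end at which the next is entered. Such a pair of ends is a *junction*. Each junction contributes one plus the base distance between its ends to the *length* of the chain.

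The next lemma adapts the standard peeling of sparse graphs along leaves and long paths of degree-two vertices; see [19].

**Lemma 1.** *Let $h\ge3$ be an integer, let $\mathcal F$ be $(n,20h)$-sparse, and let $\mathcal F'\subseteq\mathcal F$ satisfy $6h|\mathcal F'|\le n$. One can call some links of $\mathcal F'$ special, and mark one end of every other link of $\mathcal F'$, so that:*

*a) any two marked ends are at base distance greater than $h$;*

*b) no chain in $\mathcal F'$ of length at most $h$ begins and ends with a special link.*

*Proof.* We remove the links successively. Let $\mathcal R\ne\emptyset$ be the set that remains. Call two ends of links in $\mathcal R$ *close* if their base distance is at most $h$, and call the connected components of this relation *clusters*. Form the multigraph whose nodes are the clusters and whose edges are the links of $\mathcal R$. The degree of a cluster is its number of ends.

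**Case I:** Some cluster has degree one. Mark its end and remove the corresponding link.

**Case II:** Some component of the multigraph is a cycle, possibly of length one or two. Go around it, mark the end at which each link is left, and remove all its links.

**Case III:** Neither of these holds. Then $\mathcal R$ splits into $\tau\ge1$ *threads*. A thread is a path, possibly closed, whose inner clusters have degree two and whose terminal clusters have degree at least three. Its length is its length as a chain, or zero if it is a single link.

We claim that some thread has length greater than $3h+1$. Suppose not. Let $W$ consist of the agents at all ends, together with shortest base paths along a spanning tree of the closeness relation in each cluster. Each thread, with its inner clusters, contributes at most $3h+3$ agents. The clusters of degree at least three contain $2\tau$ ends, so they contribute at most $2\tau h$ further agents. Thus $|W|\le6h\tau\le n$.

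There are $|\mathcal R|-\tau$ clusters of degree two and at most $2\tau/3$ others. The number $\mathrm{cp}(W)$ is at most the number of clusters, and $\mathrm{lk}(W)\ge|\mathcal R|$. Hence

$$\mathrm{lk}(W)-\mathrm{cp}(W)\ge\tau/3\ge|W|/(18h).$$

This contradicts (2) and proves the claim.

Take a thread of length greater than $3h+1$. Each of its junctions contributes at most $h+1$. It therefore contains a link $f$ such that the parts of the thread from $f$ to its first link and to its last link both have length greater than $h$. Call $f$ special and remove it. Then remove the other links of the thread, working outward from $f$. Each of these further removals is an instance of Case I.

When an end is marked, it is either alone in its cluster or shares it with one end that is removed unmarked at the same moment. This proves a).

Suppose that a chain violates b), and consider the first removal that affects it. Just before this removal, each of its junctions lies in a cluster, so the chain is a non-backtracking walk in the multigraph. There are three possibilities.

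- The removal is of Case I. The removed link is not special, so it is an inner term of the chain. Both of its ends then belong to junctions, and neither is alone in its cluster.
- The removal is of Case II. The whole chain then lies on the cycle, which has no special link.
- The removal is that of a special link $f$. A subchain runs from $f$ to a special first or last term. Its length is at most $h$, so it stays in the thread of $f$ and ends at another link of that thread. This link is not special.

Each possibility is contradictory, which proves b). ∎

### A.2. Dynamics Confined to a Small Set

Define $p$ by $1/p=1-s$. We use the interpolation inequality

$$\|\mathbf M\|_p\le\|\mathbf M\|_1^{1-s}\|\mathbf M\|_\infty^{s}, \tag{9}$$

which holds for vectors and for matrices. Put $A=\Lambda^{s\ell}=e^{\theta\ell/10}$. From (5),

$$\kappa^{-2}\le A\le2\kappa^{-2},\qquad 2\le\ell\le\kappa^{-2}.$$

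For $S\subseteq\mathcal V$, let $\mathbf P_S$ be the coordinate projection onto $S$.

**Lemma 2.** *Let $|S|\le n/(12\ell\Lambda)$. Let $a_j$ be the supremum of the $p$-norms of products of $j$ matrices $\mathbf P_S\mathbf C\mathbf P_S$, where each factor has its own admissible $\mathbf C$. Then $a_j\le2A^3$ for all $j\ge0$, and $a_r\le1/4$.*

*Proof.* Fix the admissible matrices. Consider a particle that moves from $i$ to $i'$ at step $t$ with probability $C_{i'i}(t)$. Each step is a hold, a base edge or a link. A family of $j$-step trajectories defines a matrix $\mathbf M$, whose $(v,u)$ entry is the total probability of its trajectories from $u$ to $v$. The products in the lemma come from the trajectories that stay in $S$, and we consider only such trajectories. We will use that the $p$-norm is monotone on nonnegative matrices.

Every family has $\|\mathbf M\|_1\le1$ and $\|\mathbf M\|_\infty\le\Lambda^j$. Thus (9) gives, for $\beta\ge1$,

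$$\|\mathbf M\|_p\le e^{\theta j/10},\qquad\text{and}\qquad \|\mathbf M\|_1\le\beta e^{-\theta j}\ \Longrightarrow\ \|\mathbf M\|_p\le\beta e^{-4\theta j/5}. \tag{10}$$

We also use the following fact.

(∗) *Given a starting agent and a prescribed sequence of links, the probability that the links used in $j$ steps form an initial segment of that sequence is at most $e^{-\theta j}$.*

Indeed, at each step at most one link is permitted, and the other links of the current agent have total weight at least $\theta$.

At most $\Lambda|S|$ links lie inside $S$, so Lemma 1 applies to them with $h=2\ell$. Call a link *rising* if its tail end is marked, and *falling* if its head end is marked.

**Step 1: Regular trajectories.** A trajectory is *regular* if it uses no special link and has no $\ell$ consecutive steps without a link. By Lemma 1 a), the next link after a falling link in a regular trajectory cannot be rising. A regular trajectory therefore splits into a part that uses only rising links, followed by a part that uses only falling links.

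Consider the regular $i$-step trajectories that use only rising links. At most one marked end lies within base distance $\ell$ of any agent. So the starting agent determines the first link, the head of that link determines the second, and so on. By (∗) and (10), this family has $p$-norm at most $e^{-4\theta i/5}\le e^{-2\kappa i}$.

Now consider the regular $i$-step trajectories that use only falling links and end at a given agent. The same argument, read backward, determines their links once the number of links is given. This number has at most $i+1$ values. The starting agent reaches the tail of the first link, or the final agent if there is no link, in fewer than $\ell$ steps. This leaves at most $\Lambda^\ell$ starting agents. By (∗), each row sum is at most $(i+1)\Lambda^\ell e^{-\theta i}$. By (9), this family has $p$-norm at most $(i+1)Ae^{-2\kappa i}$.

Summing over the splitting time, the regular $j$-step trajectories have $p$-norm at most

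$$(j+1)^2Ae^{-2\kappa j}\le A^2e^{-\kappa j}. \tag{11}$$

Here we used $(j+1)^2e^{-\kappa j}\le4e^{\kappa-2}\kappa^{-2}\le A$.

**Step 2: Exceptional blocks.** An $\ell$-step trajectory is *exceptional* if it uses no link, or if its last step is a special link. We claim that all trajectories of the second kind from a given agent use the same sequence of links.

Suppose that two such sequences differ. If one is an initial segment of the other, the longer one contains a chain of length at most $\ell$ between special links. Otherwise, delete their common initial segment, reverse one remainder, and join it to the other. At the new junction are the tail ends of two different links. The result is a chain of length at most $2\ell$ between special links. Both cases contradict Lemma 1 b).

By (∗), the exceptional trajectories have column sums at most $2e^{-\theta\ell}$. By (10), their $p$-norm is at most $2A^{-8}$.

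**Step 3: Recursion.** For $j\le\ell$, (10) gives $a_j\le A$. For $j>\ell$, split a trajectory at the last time $t\in\{\ell+1,\dots,j\}$ at which an exceptional block ends. If there is no such time, split it at time $\ell$. In both cases the part after the split is regular. Hence

$$a_j\le A^2e^{-\kappa(j-\ell)}a_\ell+\sum_{t=\ell+1}^{j}A^2e^{-\kappa(j-t)}\cdot2A^{-8}\cdot a_{t-\ell}\le A^3e^{-\kappa(j-\ell)}+\frac{1}{2A^{5}}\max_{i<j}a_i.$$

The second inequality uses $\sum_{i\ge0}e^{-\kappa i}\le2/\kappa$ and $A\ge8/\kappa$. Induction gives $a_j\le2A^3$.

Finally, $\kappa<1/20$ gives $\kappa(r-\ell)\ge\kappa^{-2}-\kappa^{-1}\ge4\ln A$. Therefore $a_r\le A^{-1}+A^{-2}\le1/4$. ∎

### A.3. Spreading of Mass

The next estimate is an inequality of Lasota–Yorke type [20]. Put $Q=\kappa^{-12}$.

**Lemma 3.** *Every product $\boldsymbol\Phi$ of $r$ admissible matrices and every $\mathbf u\in\mathbb R^N$ satisfy*

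$$\|\boldsymbol\Phi\mathbf u\|_p\le\tfrac14\|\mathbf u\|_p+Qn^{-s}\|\mathbf u\|_1.$$

*Proof.* Since $|\boldsymbol\Phi\mathbf u|\le\boldsymbol\Phi|\mathbf u|$, we may assume that $\mathbf u\ge0$ and $\|\mathbf u\|_1=1$. Write $\mathbf u(0)=\mathbf u$ and $\mathbf u(t+1)=\mathbf C(t)\mathbf u(t)$, so that $\mathbf u(r)=\boldsymbol\Phi\mathbf u$. Put

$$\xi=12\ell\Lambda(r+1)/n,\qquad S=\{i:\ u_i(t)>\xi\text{ for some }0\le t\le r\}.$$

Then $|S|\le(r+1)/\xi$, so Lemma 2 applies. Let $\mathbf v(t)=\mathbf u(t)-\mathbf P_S\mathbf u(t)$. By (9), $\|\mathbf v(t)\|_p\le\xi^s$ and $\|\mathbf C(t)\|_p\le\Lambda^s\le2$. Moreover,

$$\mathbf P_S\mathbf u(t+1)=\big(\mathbf P_S\mathbf C(t)\mathbf P_S\big)\mathbf P_S\mathbf u(t)+\mathbf P_S\mathbf C(t)\mathbf v(t).$$

Iterating this identity, and then adding $\mathbf v(r)$, gives

$$\|\mathbf u(r)\|_p\le\tfrac14\|\mathbf u\|_p+(4rA^3+1)\xi^s.$$

Since $r+1\le2\kappa^{-3}$, we have $4rA^3+1\le65\kappa^{-9}\le\kappa^{-11}$ and $(n\xi)^s\le e^{1/10}(24\kappa^{-5})^{1/10}\le\kappa^{-1}$. ∎

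### A.4. Contraction

We combine spreading and cancellation in one norm, as in Hairer and Mattingly's proof of Harris' theorem [21]. Put

$$\gamma=\eta^m,\qquad T=r\lceil m/r\rceil,\qquad I(\mathbf w)=\frac{n^s\|\mathbf w\|_p}{8Q},\qquad J(\mathbf w)=\|\mathbf w\|_1+\gamma I(\mathbf w).$$

Let $\boldsymbol\Phi$ be a product of $T$ admissible matrices, and let $\mathbf 1^\top\mathbf w=0$. Repeated use of Lemma 3 gives

$$I(\boldsymbol\Phi\mathbf w)\le\tfrac14I(\mathbf w)+\tfrac14\|\mathbf w\|_1. \tag{12}$$

We show that $J(\boldsymbol\Phi\mathbf w)\le(1-\gamma/4)J(\mathbf w)$.

**Case I:** $I(\mathbf w)>\|\mathbf w\|_1$. By (12), $J(\boldsymbol\Phi\mathbf w)\le J(\mathbf w)-\gamma I(\mathbf w)/2$. Since $J(\mathbf w)\le2I(\mathbf w)$, the inequality follows.

**Case II:** $I(\mathbf w)\le\|\mathbf w\|_1$. By Hölder's inequality, every set $X$ of fewer than $\alpha n$ agents satisfies

$$\sum_{i\in X}|w_i|\le(\alpha n)^s\|\mathbf w\|_p\le8Q\kappa^{14}\|\mathbf w\|_1\le\tfrac14\|\mathbf w\|_1. \tag{13}$$

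Start with $\mathbf w'=\mathbf w$. Whenever agents $i,j$ with $w'_i>0>w'_j$ reach a common agent within $m$ steps, subtract $\min\{w'_i,-w'_j\}(\mathbf 1_i-\mathbf 1_j)$ from $\mathbf w'$. Each subtraction shrinks the support, so the process stops.

Since $m=\mu(\alpha n)$, the positive or the negative support of the final $\mathbf w'$ has fewer than $\alpha n$ agents. As $\mathbf w'$ has sum zero, (13) gives $\|\mathbf w'\|_1\le\|\mathbf w\|_1/2$. The $\ell_1$-norms of the subtracted vectors sum to $\|\mathbf w\|_1-\|\mathbf w'\|_1$. Applying (8) to them yields $\|\boldsymbol\Phi\mathbf w\|_1\le(1-\gamma/2)\|\mathbf w\|_1$. With (12),

$$J(\boldsymbol\Phi\mathbf w)\le(1-\gamma/4)\|\mathbf w\|_1+\gamma I(\mathbf w)/4\le(1-\gamma/4)J(\mathbf w).$$

To finish, note that $\|\mathbf w\|_1\le J(\mathbf w)\le(1+N/8)\|\mathbf w\|_1\le(N/2)\|\mathbf w\|_1$. Also $T\le m+r$, so $(1-\gamma/4)^{\lfloor t/T\rfloor}\le\frac43\rho^t$ for all $t\ge0$. This proves (7), and with it Theorem 1. ∎

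## Appendix B. Proof of Theorem 2

**Step 1: Removing the conditioning.** We may prove high-probability statements in the unconditioned models, provided that the conditioning events have probability bounded away from zero.

In Model I, add the permutations one at a time. Each must avoid a set of forbidden pairs with at most $\Lambda$ pairs in each row and each column. Let $P_j$ be the number of permutations that use exactly $j$ forbidden pairs. The mean of $j$ is at most $\Lambda$, so $\sum_{j\le2\Lambda}P_j\ge N!/2$.

For $1\le j\le2\Lambda$ and $N\ge8\Lambda$, each used forbidden pair can be eliminated in at least $N-j-2\Lambda\ge N/2$ ways by exchanging two images, leaving exactly $j-1$ forbidden pairs. The resulting permutation and the eliminated pair determine the exchange. Hence $jP_jN/2\le\Lambda NP_{j-1}$. It follows that $P_j\le(2\Lambda)^jP_0/j!$, and so $P_0/N!\ge e^{-2\Lambda}/2$.

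For Model II, give each agent $d$ outgoing and $d$ incoming slots, and match the outgoing to the incoming slots uniformly. Conditioned on having no loop or repeated edge, the result is Model II. For fixed $d$, this event has probability bounded away from zero [22].

In both unconditioned models, each agent has $d$ outgoing link slots, and heads are sampled without replacement. For a fixed set $W$ of $w$ agents, this gives two estimates.

- Any $q$ specified slots all have their heads in $W$ with probability at most $(w/N)^q$.
- All slots of $k$ specified agents have their heads in $W$ with probability at most $\big(\binom wk/\binom Nk\big)^d$.

**Step 2: Sparsity.** Put $L=40\ell$ and $\delta=(2e4^\Delta)^{-L}$. A set $W$ with $|W|=k$ and $\mathrm{cp}(W)=b$ can be described by choosing one agent in each component and exploring from these agents. For each agent reached, we record which of its at most $2(\Delta-d)$ base neighbors lie in $W$. So there are at most $\binom Nb4^{(\Delta-d)k}$ such sets.

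If $W$ violates (2), then more than $b+k/L$ of its $dk$ slots have heads in $W$. This has probability at most $2^{dk}(k/N)^{b+k/L}$. Since $\sum_b\binom Nb(k/N)^b\le e^k$, the probability of a violation with $|W|\le\delta N$ is at most

$$\sum_{1\le k\le\delta N}\Big(e\,4^\Delta(k/N)^{1/L}\Big)^k.$$

The $k$-th term is at most $2^{-k}$, and it tends to zero for fixed $k$. So the sum tends to zero, and the links are $(\delta N,40\ell)$-sparse with high probability.

**Step 3: Expansion.** Let $\Gamma(S)$ consist of $S$ and the heads of the links with tails in $S$. We claim that, with high probability,

$$|\Gamma(S)|\ge1.01|S|\qquad\text{whenever }|S|\le N/2. \tag{14}$$

If a set $S$ of size $k$ fails, then $\Gamma(S)$ lies in a superset of $S$ with $j=\lfloor k/100\rfloor$ further agents. The probability that some set of size $k$ fails is therefore at most

$$\binom Nj\binom{k+j}{j}^2\Big/\binom Nk\le\Big(\frac{100eN}{k}\Big)^{k/100}(200e)^{k/50}\Big(\frac kN\Big)^k\le\Big(1.3\,(k/N)^{0.99}\Big)^k.$$

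This is at most $0.7^k$, and it tends to zero for fixed $k$. Summing over $k$ proves (14). By symmetry, the reversed links satisfy (14) as well.

**Step 4: Conclusion.** By (14), a nonempty set of at least $a$ agents reaches more than $N/2$ agents within $\lceil\log_{1.01}(N/a)\rceil$ steps. The same holds for the reversed links. Hence $\mathcal G$ is strongly connected, and

$$D\le2\lceil\log_{1.01}N\rceil,\qquad m=\mu(\alpha\delta N)\le\Big\lceil\log_{1.01}\frac1{\alpha\delta}\Big\rceil.$$

By (5), both $\ln(1/\alpha)$ and $\ln(1/\delta)$ are $O(\eta^{-1}\ln(1/\eta))$, and $\ln r=O(\ln(1/\eta))$. The implied constants depend only on $\Delta$. The rate in Theorem 1 ii) thus satisfies

$$\ln\frac1{1-\rho}=m\ln\frac1\eta+\ln\big(4(m+r)\big)=O\Big(\frac{\ln^2(1/\eta)}{\eta}\Big).$$

The factor $2N\eta^{-D}$ in (6) is $N^{O(\ln(1/\eta))}$. None of these estimates depends on the base digraph. ∎

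## Appendix C. Proof of Theorem 3

We construct a slowly decaying eigenvector from two weight choices that keep mass in nearly disjoint places.

**Lemma 4.** *Let $\mathbf C^+,\mathbf C^-$ be admissible, let $\mathcal P^+,\mathcal P^-$ be nonempty compact convex sets of probability vectors, and let $0<\omega<1$. Suppose that:*

*a) $\sum_i\min\{u_i,v_i\}\le\omega$ for all $\mathbf u\in\mathcal P^+$ and $\mathbf v\in\mathcal P^-$;*

*b) for each sign and each $\mathbf u\in\mathcal P^\pm$, every probability vector bounded above by $\mathbf C^\pm\mathbf u/(1-\omega)$ belongs to $\mathcal P^\pm$.*

*Then a run with time-invariant weights shows that $\rho^*(\mathcal G,\eta)\ge1-\omega$.*

*Proof.* For $(\mathbf u,\mathbf v)\in\mathcal P^+\times\mathcal P^-$, put $\lambda=\|(\mathbf u-\mathbf v)_+\|_1=\|(\mathbf v-\mathbf u)_+\|_1$. By a), $\lambda\ge1-\omega$. By b), the continuous map

$$(\mathbf u,\mathbf v)\mapsto\lambda^{-1}\big(\mathbf C^+(\mathbf u-\mathbf v)_+,\ \mathbf C^-(\mathbf v-\mathbf u)_+\big)$$

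sends $\mathcal P^+\times\mathcal P^-$ into itself. Brouwer's theorem gives a fixed point. At this point, $\mathbf w=\mathbf u-\mathbf v$ is nonzero and has sum zero.

Let $\mathbf C$ take its $i$-th column from $\mathbf C^+$ if $w_i>0$, and from $\mathbf C^-$ otherwise. Then $\mathbf C$ is admissible and $\mathbf C\mathbf w=\lambda\mathbf w$. Run Algorithm 1 with $\mathbf x(0)=\mathbf w$, zero masking weights and $\mathbf C(k)=\mathbf C$. Since $\bar x^0=0$ and $y_i(k)\le N$, the error is at least $\lambda^{k-K-1}\|\mathbf w\|/N$ for $k\ge K+1$. ∎

Let $\varphi$ be a map with $\varphi(i)\in\mathcal N_i^{\rm out}\cup\{i\}$. The matrix that *steers along* $\varphi$ gives weight $\eta$ to each member of $\mathcal N_i^{\rm out}\cup\{i\}$ other than $\varphi(i)$, and the remaining weight to $\varphi(i)$. It is admissible, and it deviates from $\varphi$ with probability at most $\Delta\eta$ per step.

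**Proof of part i).** Assume the high-probability conclusions of Step 3 in Appendix B, so that (14) holds and $\mathcal G$ is strongly connected. Let $\eta$ be sufficiently small in terms of $\Delta$.

*Weights that keep mass spread out.* Let $\mathbf P$ be the doubly stochastic matrix with weight $1/d$ on each link. Equally many links enter and leave any set. By (14), the symmetric chain $(\mathbf P+\mathbf P^\top)/2$ therefore has conductance at least $\phi=1/(100\Delta)$. Cheeger's inequality [23] bounds its second largest eigenvalue by $1-\phi^2/2$. For $\mathbf M=(\mathbf I+\mathbf P)/2$ and $\mathbf 1^\top\mathbf v=0$, it follows that

$$\|\mathbf M\mathbf v\|^2\le\tfrac12\big(\|\mathbf v\|^2+\mathbf v^\top\mathbf P\mathbf v\big)\le(1-2g)^2\|\mathbf v\|^2,\qquad g=\phi^2/16.$$

Let $\mathbf R$ give equal weights to the members of each set $\mathcal N_i^{\rm out}\cup\{i\}$. Then $\|\mathbf R\|_2\le\sqrt\Lambda$, and $\mathbf C^-=(1-\Lambda\eta)\mathbf M+\Lambda\eta\mathbf R$ is admissible. If $\Lambda^{3/2}\eta\le g$, every probability vector $\mathbf v$ satisfies

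$$\|\mathbf C^-\mathbf v\|\le(1-g)\|\mathbf v\|+N^{-1/2}.$$

Let $\mathcal P^-$ be the set of probability vectors with $\|\mathbf v\|\le2/(g\sqrt N)$. It contains the uniform vector, and it satisfies condition b) of Lemma 4 when $\omega\le g/2$.

*Weights that concentrate mass.* Put $H=\lfloor1/(16\Delta\eta)\rfloor$ and $B=1.01^H$, and let $N\ge2B$. By (14), every agent reaches at least $B$ agents within $H$ steps. Select agents independently with probability $(\ln B)/B$, and add those that reach no selected agent within $H$ steps. Taking expectations, we find a set $S_0$ with $|S_0|\le N(1+\ln B)/B$ that every agent reaches within $H$ steps.

Let $t(i)\le H$ be the distance from $i$ to $S_0$. Let $\varphi(i)$ be the next agent on a shortest path to $S_0$, with $\varphi(i)=i$ on $S_0$, and let $\mathbf C^+$ steer along $\varphi$. Let $\nu(i)$ be the least number of deviations from $\varphi$ on a walk from $S_0$ to $i$. Define

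$$V_i=2^{\nu(i)+t(i)/H}.$$

Outside $S_0$, a step along $\varphi$ multiplies $V$ by at most $2^{-1/H}\le1-1/(2H)$. Any step multiplies $V$ by at most $4$, and $4\Delta\eta\le1/(4H)$. As $V=1$ on $S_0$, every probability vector $\mathbf u$ satisfies

$$\mathbf V^\top\mathbf C^+\mathbf u\le\Big(1-\frac1{4H}\Big)\mathbf V^\top\mathbf u+\frac1{2H}.$$

Let $\mathcal P^+$ be the set of probability vectors with $\mathbf V^\top\mathbf u\le4$. It is nonempty, and it satisfies condition b) when $\omega\le1/(8H)$.

*The overlap.* Each orbit of $\varphi$ has at most $H+1$ agents. By induction on $j$, the set $X=\{i:\nu(i)\le j\}$ has at most $|S_0|(\Lambda(H+1))^j$ agents. Choose

$$j=\Big\lfloor\frac{\ln B}{2\ln(\Lambda(H+1))}\Big\rfloor,$$

so that $|X|/N\le(1+\ln B)/\sqrt B$. For $\mathbf u\in\mathcal P^+$ and $\mathbf v\in\mathcal P^-$, the Markov and Cauchy–Schwarz inequalities give

$$\sum_i\min\{u_i,v_i\}\le\sum_{i\notin X}u_i+\sum_{i\in X}v_i\le4\cdot2^{-j}+\frac2g\sqrt{\frac{|X|}{N}}.$$

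For a suitable $c_2>0$ and small $\eta$, the right side is at most $\omega=\exp(-c_2/(\eta\ln(1/\eta)))$, and $\omega\le\min\{g/2,1/(8H)\}$. Lemma 4 now gives part i).

**Proof of part ii).** Choose agents $i^+$ and $i^-$ at distance $D$. Let $\mathbf C^\pm$ steer along shortest paths to $i^\pm$, and put $V^\pm_i=4^{\operatorname{dist}(i,i^\pm)}$. Since every edge has a reverse, one step increases this distance by at most one. With $\Delta\eta\le1/16$, every probability vector $\mathbf u$ therefore satisfies

$$(\mathbf V^\pm)^\top\mathbf C^\pm\mathbf u\le\tfrac12(\mathbf V^\pm)^\top\mathbf u+1.$$

Let $\mathcal P^\pm$ be the set of probability vectors with $(\mathbf V^\pm)^\top\mathbf u\le4$. Condition b) holds when $\omega\le1/4$. Every agent is at distance at least $D/2$ from $i^+$ or from $i^-$, so condition a) holds with $\omega=2\cdot4\cdot4^{-D/2}=2^{3-D}\le1/4$. Lemma 4 gives the first inequality of part ii), and $N\le\Lambda^D$ gives the second. ∎

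## References

[1] H. Cheng, M. Xie, X. Yang, Q. Lü, H. Li, Dynamics-based algorithm-level privacy preservation for push-sum average consensus, arXiv:2304.08018.

[2] D. Kempe, A. Dobra, J. Gehrke, Gossip-based computation of aggregate information, Proc. IEEE FOCS, 2003.

[3] H. Gao, C. Zhang, M. Ahmad, Y. Wang, Privacy-preserving average consensus on directed graphs using push-sum, Proc. IEEE CNS, 2018.

[4] H. Gao, Y. Wang, Algorithm-level confidentiality for average consensus on time-varying directed graphs, arXiv:2201.00293.

[5] A. Nedić, A. Olshevsky, Distributed optimization over time-varying directed graphs, IEEE Trans. Autom. Control 60 (2015).

[6] J. Hajnal, Weak ergodicity in non-homogeneous Markov chains, Proc. Cambridge Philos. Soc. 54 (1958).

[7] A. Nedić, D. T. A. Nguyen, D. T. Nguyen, AB/Push-Pull method for distributed optimization in time-varying directed networks, arXiv:2209.06974.

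[8] B. Gerencsér, L. Gerencsér, Tight bounds on the convergence rate of generalized ratio consensus algorithms, arXiv:1901.11374.

[9] B. Gerencsér, M. Kornyik, On convergence rate bounds for Markovian push-sum algorithms, arXiv:2611.30824.

[10] L. Liang, X. Huang, R. Xin, K. Yuan, Understanding the influence of digraphs on decentralized optimization: effective metrics, lower bound, and optimal algorithm, arXiv:2312.04928.

[11] S. Gade, J. Liu, N. H. Vaidya, A private and finite-time algorithm for solving a distributed system of linear equations, arXiv:2004.04680.

[12] X. Chen, W. Jiang, T. Charalambous, L. Shi, A privacy-preserving finite-time push-sum based gradient method for distributed optimization over digraphs, arXiv:2305.15202.

[13] C. Bordenave, P. Caputo, J. Salez, Random walk on sparse random digraphs, Probab. Theory Relat. Fields 170 (2018).

[14] S. Coste, The spectral gap of sparse random digraphs, Ann. Inst. Henri Poincaré Probab. Stat. 57 (2021).

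[15] S. Chatterjee, P. Diaconis, Speeding up Markov chains with deterministic jumps, Probab. Theory Relat. Fields 178 (2020).

[16] J. Hermon, A. Sly, P. Sousi, Universality of cutoff for graphs with an added random matching, Ann. Probab. 50 (2022).

[17] Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial, S. Phillips, Biased random walks, Combinatorica 16 (1996).

[18] S. Olesker-Taylor, T. Sauerwald, J. Sylvester, Time-biased random walks and robustness of expanders, arXiv preprint, 2024.

[19] J. Nešetřil, P. Ossona de Mendez, Sparsity: Graphs, Structures, and Algorithms, Springer, 2012.

[20] A. Lasota, J. A. Yorke, On the existence of invariant measures for piecewise monotonic transformations, Trans. Amer. Math. Soc. 186 (1973).

[21] M. Hairer, J. C. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, Seminar on Stochastic Analysis, Random Fields and Applications VI, 2011.

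[22] E. A. Bender, The asymptotic number of non-negative integer matrices with given row and column sums, Discrete Math. 10 (1974).

[23] D. A. Levin, Y. Peres, Markov Chains and Mixing Times, 2nd ed., American Mathematical Society, 2017.
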